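# A sharp memory threshold for uniform linear convergence of relaxed gradient projection algorithms in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed gradient projection algorithm seeks a point with $h(w)\le0$ and $Gw=0$, where $h$ is convex and $G$ is linear. This format contains the split equality problem. We study all iterations that store at most $m$ unmodified subgradients, supplied by an oracle, and move along their span and $(\ker G)^\perp$ with arbitrary real coefficients. Let $n=\dim\ker G$. If $m<n$, the optimal worst-case residual for Lipschitz $h$ has order $k^{-1/2}$, with constants depending on $m$, even when the coefficients are chosen with full knowledge of the problem. If $m\ge n$, the best residual can be reduced at a linear rate depending only on $n$. For finite-dimensional split equality problems $Ax=By$ with a separate memory for each set, the thresholds are $\dim\ker A$ and $\dim\ker B$, up to one. We also give a semialgebraic, boundedly linearly regular problem on which no step s izes make the basic algorithm converge linearly, which disproves a theorem of Tian, Shi and Chen. Finally, for finite $n$, one half-space and an anchoring term with an unrestricted, history-dependent coefficient give a linear rate for the best residual, almost surely and from almost every starting point in $\ker G$.

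**Keywords:** Linear convergence; Split equality problem; Relaxed gradient projection algorithm; Subgradient method; Lower bounds

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Moudafi's split equality problem (SEP) [1] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

When $C=\{c\le0\}$ and $Q=\{q\le0\}$ for convex functions $c,q$, projections onto these sets can be replaced by projections onto half-spaces [2, 3]. Put $H=H_1\times H_2$, $G=[A,-B]$ and $h(x,y)=\max\{c(x),q(y)\}$. Then (1.1) is an instance of the problem
$$\text{find } w\in S:=\{h\le 0\}\quad\text{with}\quad Gw=0. \tag{1.2}$$
For a general convex $h$, the relaxed gradient projection algorithm is
$$\text{(RGPA)}\qquad w_{k+1}=P_{S_k}(w_k-\gamma_kG^*Gw_k), \tag{1.3}$$
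where $S_k=\{w:h(w_k)+\langle\theta_k,w-w_k\rangle\le0\}$ and $\theta_k\in\partial h(w_k)$.

With exact projections, bounded linear regularity yields linear convergence [4, 5]. Tian, Shi and Chen [6, Theorem 3.2] asserted the same for (1.3). Their proof infers that $w_k\in S$ eventually from an estimate that gives only $\limsup h(w_k)\le0$. The standard arguments give a residual of order $k^{-1/2}$, and faster rates under error bounds [7, 8].

The question behind [6] remains: can a method using a few half-spaces converge linearly without a linear error bound for $h$? Two approaches are natural. One is to choose better step sizes. For smooth functions with fourth-order growth, adaptive long steps give nearly linear local convergence [9, 10]. The other is to retain earlier half-spaces, as Pang [11] and Devanathan and Boyd [12] do. We determine the worst-case power of both approaches combined. Let $n=\dim\ker G$.

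- **The threshold is $n$** (Theorems 3.2 and 3.3). Consider Lipschitz $h$ and methods that move along $m$ stored subgradients and $(\ker G)^\perp$. If $m<n$, no choice of real coefficients improves on the worst case of RGPA by more than a factor depending on $m$. If $m\ge n$, a uniform linear rate is attainable for the best residual. Corollary 3.4 treats the product structure of (1.1).
- **One problem defeats all step sizes** (Theorem 3.5). For $m=1$ and $n\ge2$, the classical exponent under a Hölder error bound cannot be improved, even on fixed semialgebraic problems. Nonnegative inertial parameters with a prescribed bound below $1$ do not help.
- **Unrestricted anchoring removes the obstruction** (Theorem 3.7). The first lower bound allows an anchoring term, of the kind used in [13], with coefficient in $[0,1]$. If the coefficient may be any real number and $n<\infty$, one half-space suffices for a linear rate of the best residual, almost surely from almost every start.

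The fast methods use auxiliary computations based on the whole history. They locate the limits of the lower bounds, and we do not propose them for practical use.

The closest earlier results are of three kinds. First, the $k^{-1/2}$ bound of Nemirovski and Yudin [14] covers all first-order methods but needs a dimension growing with $k$. Our polyhedral example is a skewed, asymmetric relative of their maximum of coordinates, in dimension $m+1$. For $m=1$ it gives their bound in the plane, for the subgradient method with arbitrary real step sizes. Second, there are lower bounds for restricted step sizes: Goffin [15] treats the classical relaxation method, and [16, 17] treat predetermined schedules. Third, the bounds of [18, 19] limit the number of bits of memory in large dimension. In fixed dimension, optimal bit memory is compatible with polylogarithmic complexity [20], so our restriction on the directions of motion is of a different nature.

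The fast side of the threshold is the classical ellipsoid method. The recursion used for Theorem 3.7 borrows the idea of computing in an occupied register and then undoing the auxiliary work, as in [21].

## 2 Preliminaries

Throughout, $h$ is convex and Lipschitz on bounded sets, $\|G\|\le1$, and the solution set $\Gamma$ of (1.2) is nonempty. We write $d_\Gamma$ for the distance to $\Gamma$ and put
$$Z=\ker G,\qquad n=\dim Z\in\{1,2,\dots,\infty\},\qquad r(w)=\max\{h(w),\|Gw\|\}.$$
An *oracle* returns $h(w)$ and a subgradient $\theta(w)\in\partial h(w)$ at each point $w$. The selection $\theta$ is part of the problem and is not chosen by the method.

**Definition 2.1** ([5, 6]). Problem (1.2) is *boundedly linearly regular* if on each bounded subset of $S$ we have $\|Gw\|\ge\gamma d_\Gamma(w)$ for some $\gamma>0$.

**Definition 2.2.** A sequence $\{w_k\}$ has *memory* $m\ge1$ if there are numbers $\alpha_k\in[0,1]$ and sets $M_k$ such that $M_{-1}=\emptyset$ and
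$$M_k\subseteq M_{k-1}\cup\{\theta(w_k)\},\qquad |M_k|\le m,$$
$$w_{k+1}\in\alpha_kw_0+(1-\alpha_k)w_k+\operatorname{span}M_k+Z^\perp. \tag{2.1}$$

RGPA has memory $1$ for all step sizes, also when its projection is relaxed by an arbitrary real factor. Projecting instead onto the intersection of $m$ retained half-spaces gives memory $m$. The definition also allows exact line searches, searches over the stored span, and exact projection onto $Z$.

The following Fejér estimate is standard.

**Lemma 2.3.** *If $h$ is $1$-Lipschitz, RGPA with $\gamma_k=1$ satisfies*
$$d_\Gamma^2(w_{k+1})\le d_\Gamma^2(w_k)-\tfrac12r(w_k)^2. \tag{2.2}$$

*Proof.* Let $w^*\in\Gamma$ and $y=w_k-G^*Gw_k$. Expanding $\|y-w^*\|^2$ and using $w^*\in S_k$ gives
$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-\|Gw_k\|^2-\|w_{k+1}-y\|^2.$$
Since $w_{k+1}\in S_k$, we have $h(w_k)\le\|w_k-w_{k+1}\|\le\|Gw_k\|+\|w_{k+1}-y\|$. These two inequalities imply (2.2). □

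In particular, if $r\ge\mu d_\Gamma$ along the iterates, then $d_\Gamma^2$ contracts by the factor $1-\mu^2/2$. If $r\ge\mu d_\Gamma^p$ with $p>1$, then $d_\Gamma(w_k)=O(k^{-1/(2p-2)})$.

**Lemma 2.4** (Ellipsoid step [22]). *Let $\mathcal E=\{x\in\mathbb R^j:\langle D^{-1}(x-\bar x),x-\bar x\rangle\le1\}$ with $D$ positive definite, and let $g\ne0$. The set $\{x\in\mathcal E:\langle g,x-\bar x\rangle\le0\}$ lies in the ellipsoid with center and matrix*
$$\bar x-\frac{Dg}{(j+1)\sqrt{\langle Dg,g\rangle}},\qquad \frac{j^2}{j^2-1}\Big(D-\frac2{j+1}\frac{Dg(Dg)^{\mathsf T}}{\langle Dg,g\rangle}\Big).$$
*For $j=1$ the matrix is $D/4$. The new volume is at most $e^{-1/(2j+2)}\operatorname{vol}\mathcal E$.*

The remaining notions are needed only for Theorem 3.7. Let $f$ be a finite convex function on a Euclidean space. Let $\Omega_j$ be the closed set of points $y$ such that
$$\|g-g'\|\le j\|x-y\|\quad\text{whenever }\|x-y\|<1/j,\ g\in\partial f(x),\ g'\in\partial f(y).$$
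Points of $\bigcup_j\Omega_j$ are called *calm*, and $f$ is differentiable there. Almost every point is calm, because $\partial f$ is differentiable almost everywhere [23].

Call a map *piecewise Lipschitz* if it is Lipschitz on each of countably many Borel sets whose union has full measure. Cutting each $\Omega_j$ into small pieces shows that $\nabla f$ has this property.

**Lemma 2.5.** *Let $g_1,\dots,g_i$ be piecewise Lipschitz vector fields, and put $Y_b(w)=w+\sum_lb_lg_l(w)$. For almost every $b\in\mathbb R^i$, the point $Y_b(w)$ is calm for almost every $w$, and $\nabla f\circ Y_b$ is piecewise Lipschitz.*

*Proof.* Work on a Borel piece where all $g_l$ are Lipschitz, and extend them to Lipschitz maps of the whole space. For almost every $w$, the Jacobian $\det(I+\sum b_lDg_l(w))$ is a polynomial in $b$ with value $1$ at $0$. By Fubini's theorem, for almost every $b$ it is nonzero for almost every $w$.

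By the area formula [24], the absolute Jacobian has integral zero over the preimage of a null set. Such preimages are therefore null, which proves the first claim. For the second, subdivide by the preimages of the pieces of $\nabla f$. □

## 3 Main results

Our hard problems have the form $h=f\circ P_E$, where $E\subseteq Z$ is finite dimensional and $f\ge0$ vanishes only at the origin. Thus $S=E^\perp$ and
$$d_\Gamma^2(w)=\|P_Ew\|^2+\|P_{Z^\perp}w\|^2. \tag{3.1}$$
If $G$ has closed range, (3.1) shows that the problem is boundedly linearly regular. If $E\subseteq\ker A\times\{0\}$, it is an SEP with $q\equiv0$.

Fix $d\ge2$ and $\varepsilon>0$ with $2d\varepsilon^2\le\frac12$. Let $\mathbf 1=(1,\dots,1)^{\mathsf T}$, $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/d$ and $T=I-(1-\varepsilon)\Pi$. Denote the columns of $T$ by $a_1,\dots,a_d$, and define
$$f(x)=\max_{1\le j\le d}\max\Big\{\langle a_j,x\rangle,\ -\frac1{2d}\langle a_j,x\rangle\Big\},\qquad x\in\mathbb R^d. \tag{3.2}$$
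The oracle returns the gradient of any one active linear piece. We use the coordinates $z=-T^{-1}x$, in which a move along $a_j$ changes only $z_j$.

The next lemma says that the direction $a_i$ can be obtained only where $z_i$ is nearly the smallest coordinate.

**Lemma 3.1.** *If $z_i>0$ and the oracle returns a multiple of $a_i$, then $z_j\ge(1-2d\varepsilon^2)z_i$ for all $j$.*

*Proof.* Let $\bar z$ be the mean of the coordinates and put $\omega=(1-\varepsilon^2)\bar z$. Since $Tx=-T^2z$, we have $\langle a_j,x\rangle=\omega-z_j$. If the answer is $a_i$, then $z_i=z_{\min}$ and the claim holds.

If the answer is $-a_i/(2d)$, then $z_i=z_{\max}$ and $z_{\max}-\omega\ge2d(\omega-z_{\min})$. Put $\Delta=z_{\max}-z_{\min}$. As $\bar z-z_{\min}\ge\Delta/d$, we get
$$\Delta\ge(2d+1)(\omega-z_{\min})\ge(2d+1)\big(\Delta/d-\varepsilon^2z_i\big).$$
Hence $\Delta\le\frac{d(2d+1)}{d+1}\varepsilon^2z_i\le2d\varepsilon^2z_i$. □

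**Theorem 3.2.** *Let $E\subseteq Z$ have dimension $d=m+1$. Let $0<\mu\le1/(4d^2)$ and $\varrho=1-8d^4\mu^2$. There are a $1$-Lipschitz polyhedral function $h=f\circ P_E$ with $f(x)\ge\mu\|x\|$, an oracle, and a point $w_0\in E$ with $d_\Gamma(w_0)=1$ and $h(w_0)=\mu$, such that every sequence of memory $m$ starting at $w_0$ satisfies*
$$h(w_k)\ge\mu\varrho^k,\qquad d_\Gamma(w_k)\ge\varrho^k/\sqrt2\qquad(k\ge0). \tag{3.3}$$
*Up to a positive factor depending on $w_0$, these bounds hold for all starting points in an open cone.*

*Proof.* Identify $E$ isometrically with $\mathbb R^d$ and use (3.2) with $\varepsilon=2d^{3/2}\mu$. Then $\varrho=1-2d\varepsilon^2\ge\frac12$. The eigenvalues of $T$ are $1$ and $\varepsilon$. Hence $f$ is $1$-Lipschitz and
$$f(x)\ge\|Tx\|_\infty/(2d)\ge\mu\|x\|.$$

Put $z^k=-T^{-1}P_Ew_k$, and suppose that $t:=\min_jz^0_j>0$. This condition defines the open cone. We claim that for every $k$ there is an index $i$ such that
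$$M_{k-1}\text{ contains no multiple of }a_i\quad\text{and}\quad z_i^k\ge t\varrho^k. \tag{3.4}$$

Any index works for $k=0$. Assume (3.4). If $M_k$ contains no multiple of $a_i$, set $j=i$. Otherwise $\theta(w_k)$ is a multiple of $a_i$, and Lemma 3.1 shows that every coordinate of $z^k$ is at least $t\varrho^{k+1}$. Since $|M_k|<d$, we can then choose $j$ such that $M_k$ contains no multiple of $a_j$.

In both cases, moves in $\operatorname{span}M_k+Z^\perp$ leave the $j$th coordinate unchanged. Therefore
$$z_j^{k+1}=\alpha_kz_j^0+(1-\alpha_k)z_j^k\ge t\varrho^{k+1},$$
which proves the claim.

The matrix $T^{-2}=I+(\varepsilon^{-2}-1)\Pi$ has nonnegative entries and row sums $\varepsilon^{-2}$. Thus $\|Tx\|_\infty\ge\varepsilon^2\|z\|_\infty$. Each row of $T^{-1}$ has squared norm $1-1/d+1/(d\varepsilon^2)\le2/(d\varepsilon^2)$. So (3.4) yields
$$h(w_k)\ge\frac{\varepsilon^2}{2d}\,t\varrho^k,\qquad\|P_Ew_k\|\ge\varepsilon\sqrt{d/2}\;t\varrho^k.$$
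For $w_0=-\mathbf 1/\sqrt d$ we have $t=1/(\varepsilon\sqrt d)$ and $h(w_0)=\mu$, and (3.3) follows. □

If $G$ has closed range and $\mu$ is small, (3.1) gives $r\ge\mu d_\Gamma/\sqrt2$ for this problem. By Lemma 2.3, RGPA needs $O(\mu^{-2})$ steps per digit under such an error bound. Theorem 3.2 shows that this order is optimal for every fixed $m<n$.

We now state the threshold. A *rule* chooses each step from $G$, $w_0$ and the oracle answers received so far. Put
$$e_m(k)=\inf\ \sup\ \min_{0\le i\le k}r(w_i).$$
The infimum is over rules generating sequences of memory $m$. The supremum is over all $1$-Lipschitz convex $h$, all oracles, and all $w_0\in Z$ with $d_\Gamma(w_0)\le1$.

**Theorem 3.3.** *Let $k\ge1$.*

(i) *If $m<n$, then*
$$\frac1{8(m+1)^2\sqrt k}\le e_m(k)\le\sqrt{\frac2{k+1}}.$$
*RGPA satisfies the upper bound. The lower bound also holds for rules that know $h$.*

(ii) *If $m\ge n$, then*
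$$e_m(k)\le2\exp\Big(-\frac{k}{2n(n+1)}\Big).$$

*Proof.* (i) Summing (2.2) gives the upper bound. For the lower bound, take $\mu=1/(4d^2\sqrt k)$ in Theorem 3.2. Then $\varrho^i\ge(1-\frac1{2k})^k\ge\frac12$ for $i\le k$.

(ii) Apply Lemma 2.4 repeatedly in $Z$, starting from the ball of radius $2$ about $w_0$. At the center $w_i$ cut with $g_i=P_Z\theta(w_i)$. Stop if $h(w_i)\le0$. Otherwise $g_i\neq0$, since $\Gamma\ne\emptyset$.

By induction, the $i$th matrix is a multiple of $I$ plus a matrix with range in $\operatorname{span}\{g_0,\dots,g_{i-1}\}$. Hence $w_{i+1}-w_i\in\operatorname{span}\{g_0,\dots,g_i\}$. Store $\theta(w_i)$ exactly when $g_i$ enlarges this span. At most $n$ vectors are stored, and (2.1) holds.

Let $w^*=P_\Gamma w_0$, and suppose that $\delta=\min_{i\le k}h(w_i)>0$. Then $\delta\le h(w_0)\le1$. The ball in $Z$ of radius $\delta$ about $w^*$ lies in the initial ball, and $h\le\delta$ on it. It therefore survives the first $k$ cuts. Comparing volumes gives $(\delta/2)^n\le e^{-k/(2n+2)}$. □

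For SEP (1.1) it is natural to use separate oracles $\xi(x)\in\partial c(x)$ and $\eta(y)\in\partial q(y)$. We modify Definition 2.2 by offering both $(\xi(x_k),0)$ and $(0,\eta(y_k))$ at step $k$. At most $m_1\ge1$ vectors of the first kind and $m_2\ge1$ of the second may be stored.

**Corollary 3.4.** *Consider SEP (1.1) with $1$-Lipschitz $c,q$, a starting point $w_0\in Z$, and $d_\Gamma(w_0)\le1$.*

(i) *If $m_1<\dim\ker A$, the lower bounds of Theorems 3.2 and 3.3 hold with $m=m_1$. The same is true for $m_2$ and $\ker B$.*

(ii) *If $H$ is finite dimensional, $m_1>\dim\ker A$ and $m_2>\dim\ker B$, some rule guarantees*
$$\min_{i\le k}r(w_i)\le2\exp\Big(-\frac{\lfloor k/(2n)\rfloor}{2n(n+1)}\Big).$$

*Proof.* For (i), take $E\subseteq\ker A\times\{0\}$ and $q\equiv0$.

For (ii), store a subgradient of $c$ permanently whenever its projection onto $\ker A$ enlarges the span of the earlier such projections. Do the same for $q$ and $\ker B$. One place remains free in each memory.

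The first components of vectors in $Z^\perp$ fill $(\ker A)^\perp$. Also, every change of $P_{\ker A}x$ lies in the span of the projected permanent vectors. So one move, along permanent vectors and $Z^\perp$, brings $x$ back to any earlier value $x_i$. There we obtain $\xi(x_i)$ again and put it in the free place. A second move undoes the first and adds any multiple of $(\xi(x_i),0)$. The same works for $q$.

Modulo $Z^\perp$, each ellipsoid step for $h=\max\{c,q\}$ is a combination of at most $n$ such vectors. It can thus be made in $2n$ iterations, and the proof of Theorem 3.3(ii) applies. □

The problem used in Theorem 3.3(i) depends on $k$. For one half-space we next find a single problem that is hard at all times. We allow inertia:
$$y_k=w_k+\beta_k(w_k-w_{k-1}),\qquad w_{k+1}\in y_k+\mathbb R\,\theta(y_k)+Z^\perp,\qquad w_{-1}=w_0. \tag{3.5}$$

**Theorem 3.5.** *Let $E\subseteq Z$ be a plane. Let $p>1$ be rational, $s>1/(2p-2)$ and $0\le\bar\beta<1$. There is a Lipschitz, semialgebraic, convex function $f$ on $E$, with $f(0)=0$ and $f(x)\ge\mu\|x\|^p$ on the unit ball for some $\mu>0$, that has the following property. For $h=f\circ P_E$, a suitable oracle, and every $w_0$ in an open half-space, there is $\kappa>0$ such that all sequences (3.5) with $\beta_k\in[0,\bar\beta]$ satisfy*
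$$d_\Gamma(w_k)\ge\kappa(k+1)^{-s}.$$

*Proof.* We construct $f$ together with a convex function $\psi$ that can hardly decrease along any subgradient line.

*Step 1: the problem.* Choose a rational $a\in(0,1]$ with
$$\nu:=(p-1)\frac{2+a}{1+a}\ge\frac1s.$$
Let $\delta\in(0,1)$ be small, as specified below. For $x=(u,v)$ define
$$V(x)=\max_{0\le\tau\le1}\big[(1+a)\tau^a|v|-a\tau^{1+a}u\big],\qquad\chi(u)=\int_0^{\max\{u,0\}}\min\{t,\delta\}^{p-1}dt,$$
$$f(x)=|v|+\max\{V(x),\chi(u)\}.$$
This function is convex, Lipschitz and semialgebraic. It satisfies $f\ge|v|+a|u|$ for $u\le0$, and $f\ge|v|+\delta^{p-1}u^p/p$ for $0\le u\le1$. This gives the growth bound.

The $\tau$-derivative of the bracket has the sign of $|v|-\tau u$. So a maximizer is $\tau(x)=\min\{1,|v|/u\}$ if $u>0$, and $\tau(x)=1$ otherwise. Write $\tau=\tau(x)$ and choose $\sigma=\pm1$ with $\sigma v=|v|$. The oracle returns the subgradient
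$$\theta(x)=\begin{cases}\big(-a\tau^{1+a},\ \sigma(1+(1+a)\tau^a)\big),&V(x)\ge\chi(u),\\ (\chi'(u),\ \sigma),&V(x)<\chi(u).\end{cases}$$

*Step 2: the function $\psi$.* For $t\in[0,1]$ put
$$\varphi(t)=\frac{at^{1+a}}{1+(1+a)t^a},\qquad\rho(t)=\exp\Big(-\int_0^t\frac{t'\varphi'(t')}{1+t'\varphi(t')}\,dt'\Big).$$
Then $\varphi$ is increasing, and
$$at^{1+a}/3\le\varphi(t)\le t^{1+a},\qquad 1-t\varphi(t)\le\rho(t)\le1.$$
Let $\psi$ be the maximum of the linear functionals
$$\ell_{t,\pm}(u,v)=\rho(t)\big(u\pm\varphi(t)v\big),\qquad0\le t\le1.$$
It is convex, and $u\le\psi(x)\le\sqrt2\|x\|$. The $t$-derivative of $\rho(t)(u+\varphi(t)|v|)$ equals $\rho\varphi'(|v|-tu)/(1+t\varphi)$. Hence $\psi(x)=\ell_{\tau,\sigma}(x)$.

Put $\Lambda(t)=(5/a)\,t\min\{t,\delta\}^\nu$. We claim that
$$\psi(x+\lambda\theta(x))\ge\psi(x)-\Lambda(\psi(x))\qquad\text{whenever }\psi(x)>0,\ \lambda\in\mathbb R. \tag{3.6}$$
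If $V(x)\ge\chi(u)$, then $\ell_{\tau,\sigma}(\theta(x))=0$, so $\psi$ does not decrease at all.

Otherwise $u>0$. With $\varepsilon=\chi'(u)$ we have $\tau^{1+a}u\le V(x)<\chi(u)\le\varepsilon u$. It follows that $\tau<\varepsilon^{1/(1+a)}<1$, $|v|=\tau u$ and $\psi(x)\le u(1+\varepsilon\tau)$.

Require $\delta^{p-1}\le\varphi(1)$, and choose $t$ with $\varphi(t)=\varepsilon$. Then $t\le(3/a)\varepsilon^{1/(1+a)}$. The functional $\ell_{t,-\sigma}$ vanishes on $\theta(x)$, so the left side of (3.6) is at least
$$\ell_{t,-\sigma}(x)\ge(1-\varepsilon t)(1-\varepsilon\tau)u\ge\big(1-\varepsilon(t+2\tau)\big)\psi(x).$$
Since $\varepsilon(t+2\tau)\le(5/a)\min\{u,\delta\}^\nu$ and $u\le\psi(x)$, we obtain (3.6).

*Step 3: the recursion.* Let $K=2/(1-\bar\beta)$ and $\omega=5K\delta^\nu/a$. Fix $\delta$ so small that $t-\Lambda(t)$ is increasing, $\omega\le\frac12$, and
$$\bar\beta K(1-\omega)^{-1-\nu}\le K-1.$$
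This is possible because $\bar\beta K=K-2$.

Put $\psi_k=\psi(P_Ew_k)$ and start in the half-space $u>0$, so that $\psi_0>0$. We show by induction that
$$\psi_k\ge\psi_{k-1}-K\Lambda(\psi_{k-1})>0. \tag{3.7}$$
This holds for $k=0$. If it holds for $k$, then $\psi_{k-1}\le\psi_k/(1-\omega)$, and hence
$$\psi_{k-1}-\psi_k\le K(1-\omega)^{-1-\nu}\Lambda(\psi_k).$$
By convexity,
$$\psi(P_Ey_k)\ge\psi_k-\beta_k(\psi_{k-1}-\psi_k)\ge\psi_k-(K-1)\Lambda(\psi_k)>0.$$
Now (3.6) and the monotonicity of $\Lambda(t)$ and $t-\Lambda(t)$ give (3.7) for $k+1$.

The relative loss in (3.7) is at most $\min\{\frac12,(5K/a)\psi_{k-1}^\nu\}$. Therefore $\psi_k^{-\nu}-\psi_{k-1}^{-\nu}$ is bounded above by a constant, and $\psi_k$ is at least a constant times $(k+1)^{-1/\nu}$. Finally, $d_\Gamma(w_k)\ge\psi_k/\sqrt2$ by (3.1). □

**Corollary 3.6.** *Suppose that $G$ has closed range and $\dim\ker A\ge2$. There are a boundedly linearly regular SEP with Lipschitz $c,q$, an oracle, and an open set of starting points from which RGPA does not converge linearly to a solution for any step sizes.*

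*Proof.* Apply Theorem 3.5 with $E\subseteq\ker A\times\{0\}$ and $\beta_k=0$. □

In this example $c\ge0$ and $q\equiv0$, so $\max\{c,q\}$ equals the function $c+q$ used in [6]. Thus Theorem 3.2 of [6] fails under each of its step size conditions, and no other condition on the step sizes can repair it.

Our last theorem shows that the restriction $\alpha_k\in[0,1]$ in Definition 2.2 cannot be removed. Consider
$$w_{k+1}=\alpha_kw_0+(1-\alpha_k)P_Z\big[w_k+\lambda_k(P_{S_k}w_k-w_k)\big],\qquad\alpha_k\in\mathbb R,\ \lambda_k\in[0,1]. \tag{3.8}$$

**Theorem 3.7.** *Let $n<\infty$. There is a randomized rule choosing $\alpha_k,\lambda_k$ from the oracle answers with the following property. For every $h$, every oracle and almost every $w_0\in Z$, there is almost surely a finite $K$ such that*
$$\min_{i\le k}r(w_i)\le K\exp\Big(-\frac k{40n^32^n}\Big)\qquad(k\ge0).$$
*The constant $K$ may depend on the problem, on $w_0$ and on the random choices.*

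*Proof.* Let $f=h|_Z$ and $g(w)=P_Z\theta(w)\in\partial f(w)$. We may assume $f(w_0)>0$. In the coordinate $x=w-w_0$, an iteration of (3.8) consists of a *step* $x\mapsto x-tg(w)$ and an arbitrary real *dilation* $x\mapsto sx$. When $h(w)>0$, every $t\in[0,h(w)/\|\theta(w)\|^2]$ is admissible. If the rule below requests an inadmissible $t$, it uses $t=0$.

*Step 1: reference points.* For $1\le i<n$ and $l\ge1$, draw independent standard Gaussian vectors $b^{i,l}\in\mathbb R^i$. Each choice of indices $l_1,l_2,\dots$ determines
$$y_1=w_0,\qquad g_i=\nabla f(y_i),\qquad L_i\zeta=\sum_{j\le i}\zeta_jg_j,\qquad y_{i+1}=w_0+L_ib^{i,l_i}.$$
There are countably many such choices. By Lemma 2.5, induction on $i$ and Fubini's theorem, for almost every $w_0$ all these points are almost surely calm. Also, each list $\{b^{i,l}\}_l$ is almost surely dense. Fix such an outcome.

Given $g_1,\dots,g_i$, put $V_i=\operatorname{span}\{g_1,\dots,g_i\}$, and let $l_i$ be the least index for which $g_{i+1}\notin V_i$. Stop at $i=i_*$ if $i=n$, if no such index exists, or if $f(y_{i+1})\le0$. Then $g_1,\dots,g_{i_*}$ are independent, and $f(y_i)>0$ for $i\le i_*$.

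The affine space $F=w_0+V_{i_*}$ meets $\Gamma$. This is clear in the first and third cases. In the second, $\nabla f(y)\in V_{i_*}$ for a dense set of $y\in F$. For these $y$ and $w^*\in\Gamma$,
$$0\ge f(w^*)\ge f(y)+\langle\nabla f(y),P_Fw^*-y\rangle.$$
Letting $y\to P_Fw^*$ gives $P_Fw^*\in\Gamma$.

*Step 2: translations.* Write $b^i=b^{i,l_i}$, and let $b^0$ be the empty vector. For $\zeta=(\zeta',\zeta_i)\in\mathbb R^i$ and $\epsilon>0$ we define a list of operations $W_i(\zeta,\epsilon)$. The list $W_0$ is empty. For $i\ge1$, choose $s=\pm\epsilon$ with $s\zeta_i\le0$ and proceed as follows:

1. Dilate by $s$.
2. Run $W_{i-1}(b^{i-1},\epsilon^2)$.
3. Take a step with $t=-s\zeta_i$.
4. Run $W_{i-1}(s\zeta'-b^{i-1},\epsilon^2)$.
5. Dilate by $1/s$.

We claim that for each $i\le i_*$ there is $K_i\geq1$ with the following property. If $R\ge1$, $\|x\|,\|\zeta\|\le R$ and $K_i\epsilon R^2\le1$, then
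$$\|W_i(\zeta,\epsilon)x-x-L_i\zeta\|\le K_i\epsilon R^2. \tag{3.9}$$

This is trivial for $i=0$. In the induction step, take $K_i$ large, so that $\epsilon R$ is small. The inputs of both inner calls are then bounded independently of $R$ and $\epsilon$. After operation 2 the position is
$$sx+(y_i-w_0)+O(\epsilon^2).$$
The step is admissible because $f(y_i)>0$. By calmness, its subgradient is $g_i+O(\epsilon R)$. After operation 3 the position is therefore
$$s(x+\zeta_ig_i)+(y_i-w_0)+O(\epsilon^2R^2).$$
Operation 4 changes this to $s(x+L_i\zeta)+O(\epsilon^2R^2)$, and operation 5 gives (3.9).

To *evaluate* $\zeta\in\mathbb R^i$ means to dilate by $0$, run $W_i(\zeta,\epsilon)$, and record the oracle answer at the endpoint. The list has $2^i-1$ steps, and consecutive dilations can be merged. So an evaluation costs at most $2^n$ iterations.

*Step 3: the rule.* The rule works in epochs $N=1,2,4,\dots$, with $\epsilon=e^{-N^2}$.

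In each epoch it first estimates the indices $l_i$. Put $\hat g_1=g(w_0)$. For $i=1,\dots,n-1$, evaluate $b^{i,1},\dots,b^{i,N}$, using the indices already selected in this epoch. Select the first vector whose answer has distance greater than $1/N$ from $\operatorname{span}\{\hat g_1,\dots,\hat g_i\}$, and call that answer $\hat g_{i+1}$. End the selection if there is none.

Apply (3.9) and calmness at the finitely many candidates with $i<i_*$ and $l\le l_i$. They show that, for large $N$, the first $i_*-1$ selected indices are the true ones, and that $\hat g_i=g_i+O(\epsilon)$ for $i\le i_*$.

Next, for every $i$ for which $\hat g_i$ is defined, run the ellipsoid method in $\mathbb R^i$. Start from the ball of radius $e^N$ about $0$ and make $J=4n(n+1)N+1$ cuts. At a center $\zeta$, evaluate $\zeta$, obtaining an endpoint $w$. Cut with the normal $(\langle g(w),\hat g_j\rangle)_{j\le i}$, and end the run if it vanishes.

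*Step 4: the rate.* Take $N$ large and $i=i_*$. Choose $\zeta^*$ with $w_0+L_i\zeta^*\in\Gamma$. The ball $U$ of radius $e^{-N}$ about $\zeta^*$ lies in the initial ball. For some $K$ independent of $N$, we have $f\le Ke^{-N}$ within distance $e^{-N}$ of $w_0+L_iU$.

Suppose that every endpoint $w$ of this run has $f(w)>Ke^{-N}$. The subgradient inequality gives
$$\langle g(w),w_0+L_i\tilde\zeta-w\rangle<-e^{-N}\|g(w)\|\qquad(\tilde\zeta\in U).$$
In Lemma 2.4 the largest semiaxis at most doubles, so all centers have norm at most $e^{O(N)}$. By (3.9),
$$\Big\|w_0+L_i\tilde\zeta-w-\sum_j(\tilde\zeta_j-\zeta_j)\hat g_j\Big\|\le e^{-N^2+O(N)}.$$
Hence every normal is nonzero and every cut retains $U$. Comparing volumes gives $e^{-2Ni}\le e^{-J/(2i+2)}$, contrary to the choice of $J$. So each sufficiently late epoch contains an iterate with $r\le Ke^{-N}$.

An epoch has at most $(n-1)N+nJ\le10n^3N$ evaluations. The epochs up to $N$ thus take at most $20n^32^nN$ iterations. For large $k$, an epoch with $N>k/(40n^32^n)$ has been completed by time $k$. Enlarging $K$ covers the remaining $k$. □

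**Remark 3.8.** The restriction on $\beta_k$ in Theorem 3.5 cannot be removed either. Suppose that $(w_{k-1},w_k)=(w_0,w)$ in (3.5). Taking $\beta_k=-1$ and no subgradient step returns to $w_0$. Then $\beta_{k+1}=-s$ gives $y_{k+1}=w_0+s(w-w_0)$. Two inertial iterations therefore reproduce one dilation and one step of (3.8).

## 4 Numerical illustration

We evaluate the proved bounds on a small problem. The figures come from the formulas above and are not machine experiments.

Let $H_1=\mathbb R^3$, $H_2=\mathbb R$ and $H_3=\mathbb R^2$, with $Ax=(x_3,0)$ and $By=(0,y)$. Then $n=2$. Take $q\equiv0$ and $c(x)=f(x_1,x_2)$, where $f$ and $w_0$ come from Theorem 3.2 with $m=1$ and $\mu=10^{-3}$. Both sets are subspaces, and the problem is boundedly linearly regular.

Every sequence of memory $1$ satisfies $r(w_k)\ge10^{-3}(1-1.28\cdot10^{-4})^k$. With memory $2$, Theorem 3.3 gives a best residual of at most $2e^{-k/12}$.

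| Reduction of the residual | Memory 1, any step sizes | Memory 2, ellipsoid rule |
|---|---|---|
| $10^{-10}$ | more than 179,000 iterations | at most 368 iterations |
| $10^{-20}$ | more than 359,000 iterations | at most 644 iterations |
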